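# Bounds on the Rate Loss of Feedback-Free Causal Transform Coding for Source-Uncorrelated Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal transform coder with error feedback and memoryless entropy coding can realize $R^\perp(D)$, the quadratic Gaussian rate-distortion function for source-uncorrelated distortions. We bound the rate needed when the feedback is removed. We treat stationary Gaussian sources of finite entropy rate and all linear perfect-reconstruction transforms, including time-varying ones. The bounds involve one functional $\Lambda$, the cumulative residual entropy of the log-spectrum. A hierarchical open-loop predictor comes within $2\Lambda+5$ nats of $R^\perp(D)$ at every distortion. When $D$ does not exceed the minimum of the spectrum, the least causal rate is $R^\perp(D)+\Lambda$ up to universal constant factors, even with oversampling. For some sources $R^\perp(D)$ is below two bits, while all such coders of a given delay need arbitrarily many. For square causal transforms, we also find the order of the high-resolution loss for nonincreasing spectra, up to an additive constant, and the exact optimal rate for spectra that vary by at most a factor of two.

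## I. Introduction

Let $X$ be a zero-mean stationary Gaussian source with power spectral density $S$. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and assume throughout that $\langle\log S\rangle>-\infty$. If the reconstruction error must be uncorrelated with the source, the rate-distortion function under mean squared error is [1]

$$
R^\perp(D)=\Big\langle\log\frac{\sqrt{S+\alpha}+\sqrt S}{\sqrt\alpha}\Big\rangle,\qquad
D=\tfrac12\big\langle(\sqrt{S+\alpha}-\sqrt S)\sqrt S\big\rangle ,
$$

where $\alpha>0$ is a parameter. Logarithms are natural unless a base is shown, and rates are in nats per sample.

A transform coder may be asked to be causal, to work without feeding back its quantization errors, and to entropy code each coefficient separately. Any two of these requirements are compatible with $R^\perp(D)$. The Karhunen–Loève transform meets the last two [1]. Derpich, Østergaard and Quevedo [2] met the first two with a Cholesky factor, and the first and third with noise shaping. They also remarked that a causal transform without feedback cannot realize $R^\perp(D)$ with separate entropy coding [2, Sec. IV], but did not quantify the gap. We ask how much rate is lost when all three requirements are imposed.

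The causal transforms of [3], [4] and the predictive coders of [5]–[7] rely on feedback. The classical design without it is *half-whitening* [8], [9]. This is the best time-invariant pair of mutually inverse filters around one quantizer, and its rate is

$$
R_{\rm hw}(D)=\tfrac12\log\big(1+\langle\sqrt S\rangle^2/D\big).
$$

We know of no earlier quantitative converse that covers time-varying causal transforms.

Put $u=\frac12\log S$, let $p(y)$ be the fraction of frequencies at which $u>y$, and define

$$
\Lambda\triangleq\int_{-\infty}^{\infty}p(y)\log_2\frac1{p(y)}\,dy. \tag{1}
$$

This is the cumulative residual entropy [10] of $u$. It is unchanged by scaling the source and vanishes only for white sources.

Section III constructs a square causal transform whose loss is at most $2\Lambda+5$ for every $D$. Section IV gives a converse for $D\le\operatorname{ess\,inf}S$ that allows oversampling and any fixed delay. In that range of $D$, the least causal rate is of order $R^\perp(D)+\Lambda$. The two bounds agree within a factor $2+o(1)$ when $\Lambda/R^\perp(D)\to\infty$. It follows that feedback can beat every feedback-free transform by an unbounded factor, and that time-varying transforms can beat half-whitening by an unbounded factor. Sections V and VI concern square causal transforms. The first bounds their high-resolution loss from below, with no floor assumed on $S$. The second shows that half-whitening is exactly optimal if $\operatorname{ess\,sup}S\le2\operatorname{ess\,inf}S$.

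Several ingredients have precedents. Hierarchical prediction is standard in video coding [11]. Selecting samples by their residual variance, and counting them by a volume argument, is familiar from online approximation [12], [13]. The new step in our construction is that the volume potential barely increases from one layer to the next. The converse is a time-varying relative of Bode's integral. Its summation over scales resembles Hansel's covering bound [14] and Kalton's use of averaged eigenvalues [15].

## II. Background on Transform Coding Without Feedback

### A. Coders

Let $X^n$ consist of $n$ consecutive samples, with covariance matrix $K_n$. A *feedback-free coder* is an $M\times n$ matrix $T$ and an $n\times M$ matrix $B$ with $BT=I$. It forms

$$
U=TX^n,\qquad \hat U=U+W,\qquad Y=B\hat U,
$$

where $W\sim\mathcal N(0,I)$ is independent of $X^n$. Let $a_k^T$ be the rows of $T$, let $b_k$ be the columns of $B$, and put $v_k=a_k^TK_na_k$. As in [2], the rate under memoryless entropy coding and the distortion are

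$$
\frac1n\sum_kI(U_k;\hat U_k)=\frac1{2n}\sum_k\log(1+v_k)
\qquad\text{and}\qquad\frac1n\sum_k\|b_k\|^2 .
$$

The *weight* of coefficient $k$ is $m_k=\|b_k\|\sqrt{v_k}$. Changing a step size, which multiplies $a_k$ and divides $b_k$ by the same number, does not affect it.

The coder has *delay at most $d$* if for each $k$ there is a time $t_k$ such that $a_k$ vanishes after $t_k$ and $b_k$ vanishes before $t_k-d$. The filter lengths and $M$ are unrestricted. The coder is *square causal* if $M=n$ and $T$ is lower triangular, as in [2, Fig. 2].

Consider the infimum of the rate at length $n$ and distortion at most $D$. Let $R_d(D)$ be its lower limit as $n\to\infty$ for coders of delay at most $d$. Let $R_{\rm sq}(D)$ be its upper limit for square causal coders.

For a covariance $K$ with eigenvalues $\lambda_i$, the uncorrelated-distortion rate-distortion function is

$$
R^\perp_K(D)=\min\Big\{\frac1{2n}\sum_i\log\Big(1+\frac{\lambda_i}{z_i}\Big):\ z_i>0,\ \frac1n\sum_iz_i=D\Big\}, \tag{2}
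$$

and $R^\perp_{K_n}(D)\to R^\perp(D)$ [1]. Since $\sum_kI(U_k;\hat U_k)\ge I(X^n;Y)$, we have

$$
R^\perp(D)\le R_d(D)\le R_0(D)\le R_{\rm sq}(D).
$$

If each noise $W_k$ is replaced by a subtractively dithered scalar quantizer of the same error variance, the entropy of its output given the dither is at least $\frac12\log(1+v_k)$. It exceeds this value by at most $\frac12\log(2\pi e/12)$, about 0.254 bit [2], [16]. Our lower bounds therefore apply to such quantizers unchanged, and our upper bounds apply after adding this constant.

### B. The functional $\Lambda$

Let $\bar u=\langle u\rangle$, and let $u^*$ be the nonincreasing rearrangement of $u$ on $(0,1)$. The integral (1) is finite because $u$ and $S$ are integrable. From $u^*(x)-\bar u=\int(\mathbf 1\{x<p(y)\}-p(y))\,dy$ we obtain

$$
\Phi(x)\triangleq\int_0^x(u^*-\bar u)=\int\big(\min\{x,p(y)\}-x\,p(y)\big)\,dy\ \ge0 .
$$

The function $p\mapsto\sum_{j\ge1}(\min\{2^{-j},p\}-2^{-j}p)$ interpolates the concave function $p\log_2(1/p)$ linearly between the points $p=2^{-k}$. Hence

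$$
\sum_{j\ge1}\Phi(2^{-j})\le\Lambda. \tag{3}
$$

For a positive definite $n\times n$ matrix $K$, we define $\Phi_K$ in the same way from the $n$ equally weighted values $\frac12\log\lambda_i$.

### C. Matrix facts

Singular values $\sigma_i(\cdot)$ are listed in decreasing order. If $N-N'$ has rank at most $r$, then

$$
\sigma_{i+r}(N)\le\sigma_i(N'). \tag{4}
$$

Suppose $N=\sum_kA_k$, where each $A_k$ has rank at most one and norm at most $m_k$, and $m_1\ge m_2\ge\cdots$. Rotfel'd's inequality [17, Ch. IV] gives

$$
\sum_if(\sigma_i(N))\le\sum_kf(m_k) \tag{5}
$$

for every concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Applying (5) with $f(x)=x$ to $\sum_{k>l}A_k$ and using (4), we get

$$
\sum_{i>l}\sigma_i(N)\le\sum_{k>l}m_k\qquad(l\ge0). \tag{6}
$$

Let $H(z)=\sum_{t\ge0}h_tz^t$ be the minimum-phase (outer) factor of $S$, so that $h_0=e^{\bar u}$. Let $H_n$ be the $n\times n$ lower triangular matrix with entries $h_{t-s}$. The empirical distribution of the eigenvalues of $K_n$ converges weakly to the distribution of $S$ [18]. Also, $K_n-H_nH_n^T$ is positive semidefinite, with trace $\sum_{t=1}^n\sum_{i\ge t}h_i^2=o(n)$. Thus the singular values of $H_n$ are asymptotically distributed as $\sqrt S$.

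Every coder gives a decomposition

$$
H_n=\sum_kA_k,\qquad A_k=b_k(H_n^Ta_k)^T,\qquad\|A_k\|\le m_k. \tag{7}
$$

If its delay is at most $d$, then $A_k(t,s)=0$ unless $t\ge t_k-d$ and $s\le t_k$.

## III. Achievability by Hierarchical Prediction

We first reduce the problem to making the product of the weights small.

**Lemma 1.** *Let $K$ be a positive definite source covariance and $T$ an invertible $n\times n$ matrix. For every $D>0$, the rows of $T$ can be rescaled to give distortion $D$ and rate at most*

$$
R_K^\perp(D)+\frac1n\sum_k\log m_k-\frac1{2n}\log\det K .
$$

*Proof.* For $\alpha>0$, let $J(m)=\min_{z>0}\{\frac12\log(1+m^2/z)+2z/\alpha\}$. The minimizer is $z(m)=\frac m2(\sqrt{m^2+\alpha}-m)$. Choose $\alpha$ so that the numbers $z(m_k)$ average to $D$, and rescale so that $\|b_k\|^2=z(m_k)$. The rate is then $\frac1n\sum_kJ(m_k)-2D/\alpha$.

The function $f(m)=J(m)-\log m$ is decreasing and convex, since

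$$
f'(m)=-\frac{\alpha}{m\,(m+\sqrt{m^2+\alpha})^2}.
$$

Apply (6) to $K^{1/2}=\sum_kb_k(K^{1/2}a_k)^T$. For each $l$, the sum of the $l$ smallest weights is at least the sum of the $l$ smallest $\sqrt{\lambda_i}$. By weak majorization [17, Ch. II], $\sum_kf(m_k)\le\sum_if(\sqrt{\lambda_i})$. Finally, (2) gives $\frac1n\sum_iJ(\sqrt{\lambda_i})-2D/\alpha\le R_K^\perp(D)$. ∎

The transform will be a cascade of *stages*. A stage with threshold $\theta\ge0$ receives a Gaussian vector $(E_t)_{t\in\mathcal I}$, where $\mathcal I\subset\{1,\dots,n\}$, with positive definite covariance $K$. It scans $\mathcal I$ in increasing order. It selects $t$ if the variance of $E_t$, given the previously selected entries, exceeds $\theta^2$. The selected set $\Omega$ depends only on $K$ and $\theta$. The stage computes

$$
E'_t=E_t-\mathbb E[E_t\mid E_s,\ s\in\Omega,\ s<t],\qquad t\in\mathcal I .
$$

This map is lower triangular with unit diagonal. The entries $E'_t$ with $t\in\Omega$ become transform coefficients. The other entries form the *residual*, whose covariance we call $K'$, and are passed to the next stage.

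Define the potential $\ell_\tau(K)=\frac12\log\det(I+K/\tau^2)$.

**Lemma 2.** *Let $r=|\Omega|$.*

*(a) The input $E$ is the residual, extended by zeros, plus $\sum_{s\in\Omega}b_sE'_s$, where*

$$
\sum_{s\in\Omega}\|b_s\|^2\operatorname{Var}E'_s\le\operatorname{tr}K .
$$

*Moreover, $\operatorname{tr}K'\le n\theta^2$.*

*(b) For $0<\tau\le\theta$,*

$$
r\log\frac\theta\tau\le\ell_\tau(K),\qquad
\ell_\tau(K')\le\ell_\tau(K)+\frac r2\log\Big(1+\frac nr\Big),
$$

*where the last term is zero if $r=0$.*

*Proof.* The variables $E'_s$, $s\in\Omega$, are the Gram–Schmidt orthogonalization of the selected entries. For each $t$ we therefore have an orthogonal decomposition

$$
E_t=\sum_{s\in\Omega,\ s\le t}b_s(t)E'_s+\mathbf 1\{t\notin\Omega\}E'_t .
$$

Summing variances over $t$ gives the first bound in (a). The second is the selection rule.

For (b), assume $r\ge1$. Let $K_\Omega$ be the covariance of the selected entries, so that $\det K_\Omega\ge\theta^{2r}$. Let $K_c$ be the covariance of the unselected entries given *all* the selected ones. Replacing $I$ by the projection onto the unselected coordinates can only decrease $\det(I+K/\tau^2)$. A Schur complement then gives

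$$
\ell_\tau(K)\ge\tfrac12\log\det(K_\Omega/\tau^2)+\ell_\tau(K_c)\ge r\log(\theta/\tau)+\ell_\tau(K_c). \tag{8}
$$

This proves the first inequality.

Next, $K'=K_c+Q$, where $Q$ is the covariance of the conditional mean of the residual given the selected entries. Thus $Q$ has rank at most $r$ and trace at most $n\theta^2$. Consequently,

$$
\ell_\tau(K')\le\ell_\tau(K_c)+\ell_\tau(Q)\le\ell_\tau(K_c)+\frac r2\log\Big(1+\frac{n\theta^2}{r\tau^2}\Big).
$$

Combine this with (8) and $\tau\le\theta$. ∎

The bound on the increase of the potential does not depend on $\theta$. This allows the stage to be repeated.

**Lemma 3.** *For every positive definite $n\times n$ covariance $K$, there is a lower triangular $T$ with unit diagonal such that*

$$
\frac1n\sum_k\log m_k-\frac1{2n}\log\det K\le2\sum_{j\ge1}\Phi_K(2^{-j})+5 .
$$

*Proof.* In this proof, $u^*$ and $\bar u$ refer to the values $\frac12\log\lambda_i$. Put $x_j=2^{-j}$ and $g_j=x_j^{-1}\int_0^{x_j}u^*$. For $j\ge1$, define

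$$
\log\theta_j=g_j+j\log2+\tfrac85,\qquad \log\tau_j=u^*(x_j)+\tfrac j2\log2 ,
$$

and set $\theta_0=0$. Then $\tau_j<\theta_j$, and $\theta_j$ increases to infinity. Choose $j_0$ with $\operatorname{tr}K\le n\theta_{j_0+1}^2$. Run stages with thresholds $\theta_{j_0},\dots,\theta_1,\theta_0$, in that order. The last stage selects every remaining index, and the overall map $T$ is lower triangular with unit diagonal. By Lemma 2(a), the vectors $b_s$ of all the stages are the columns of $T^{-1}$.

Let $r_j$ be the number of indices selected with threshold $\theta_j$. We show by downward induction that $r_j\le x_jn$. This is trivial for $j=0$, so let $j\ge1$. The inequality $\frac12\log(1+xe^{2w})\le w^++x/2$ gives

$$
\tfrac1n\ell_{\tau_j}(K)\le x_j\big(g_j-u^*(x_j)+\tfrac12\big).
$$

By Lemma 2(b) and the induction hypothesis, the earlier stages increase $\frac1n\ell_{\tau_j}$ by at most

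$$
\sum_{i>j}\frac{x_i}2\log(1+2^i)\le x_j\,\frac{j+3}2\log2 .
$$

Since $\frac12+\frac32\log2<\frac85$, these two bounds add up to at most $x_j\log(\theta_j/\tau_j)$. The first inequality of Lemma 2(b) now gives $r_j\le x_jn$.

By Lemma 2(a), the squared weights of stage $j$ sum to at most $n\theta_{j+1}^2$. Put $\pi_j=r_j/n$, so that $\sum_j\pi_j=1$. Jensen's inequality yields

$$
\frac1n\sum_k\log m_k-\bar u\le\sum_j\pi_j(g_{j+1}-\bar u)+\log2\sum_j(j+1)\pi_j+\frac85+\frac12\sum_j\pi_j\log\frac1{\pi_j}.
$$

We have $\pi_j(g_{j+1}-\bar u)\le2\Phi_K(x_{j+1})$ and $\sum_j(j+1)\pi_j\le3$. Comparison with the distribution $2^{-j-1}$ bounds the entropy of $(\pi_j)$ by $3\log2$. The constant terms total at most $\frac92\log2+\frac85<5$. ∎

**Theorem 1.** *For every spectrum with $\langle\log S\rangle>-\infty$ and every $D>0$,*

$$
R_{\rm sq}(D)\le R^\perp(D)+2\Lambda+5 .
$$

*Proof.* Apply Lemmas 1 and 3 to $K_n$. It remains to pass to the limit in

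$$
\Phi_{K_n}(x)=\min_c\Big\{xc+\frac1n\sum_i\big(\tfrac12\log\lambda_i-c\big)^+\Big\}-\frac x{2n}\log\det K_n .
$$

For each $c$, the average converges to $\langle(u-c)^+\rangle$, by weak convergence of the eigenvalues and the identity $\operatorname{tr}K_n=n\langle S\rangle$. Also $\det K_n\ge h_0^{2n}$. Hence $\limsup_n\Phi_{K_n}(x)\le\Phi(x)$.

Jensen's inequality gives $\Phi_{K_n}(x)\le\frac x2\log(\langle S\rangle/(xh_0^2))$, which is summable over $x=2^{-j}$. The upper limit can therefore be taken inside the sum, and (3) completes the proof. ∎

**Remark 1.** The representation of $u^*$ in Section II-B gives $\Lambda\log2=\int_0^1u^*(x)(\log\frac1x-1)\,dx$. By Cauchy–Schwarz, this is at most the standard deviation of $u$. If $H$ is rational with $N$ poles and zeros in total, then $u-\bar u$ is a sum of $N$ terms $\pm\log|1-\rho e^{i\omega}|$ with $|\rho|\le1$. Each has mean square at most $\pi^2/12$. The loss is therefore below $3N+5$, wherever the poles and zeros lie. In contrast, the high-resolution loss of half-whitening, $\log(\langle\sqrt S\rangle/h_0)$, is unbounded already for one pole.

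## IV. A Lower Bound for Arbitrary Delay

In this section $S\ge D$ almost everywhere. Shannon's rate-distortion function is then $R(D)=\langle\frac12\log(S/D)\rangle\le R^\perp(D)$.

Scale the source so that $D=1$. Then $u\ge0$ and $R(D)=\bar u$. Write $\sigma_i=\sigma_i(H_n)$. The matrix $H_n^{-1}$ is the triangular Toeplitz matrix of $1/H$, and $|1/H|\le1$ in the unit disc. Hence

$$
\sigma_i\ge1,\qquad\sum_i\log\sigma_i=n\bar u. \tag{9}
$$

Order the coefficients so that $m_1\ge m_2\ge\cdots$, appending zero weights if needed, and put $y_k=\log(1+m_k)$.

The idea is that subtracting the $r$ heaviest terms of (7) changes few diagonal entries, and so leaves a large determinant. The next terms must then be heavy as well.

**Lemma 4.** *Suppose a coder has delay at most $d$ and $\sum_ky_k\le n\Gamma$, where $\Gamma\ge1$. Let $r\ge0$ and $q\ge1$ be integers with $l=r+q\le n$. Then*

$$
\sum_{k=r+1}^{2r+q}y_k\ge\sum_{i\le q}\log\sigma_i-(d+1)r\bar u-l\log\frac{2en\Gamma}l .
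$$

*Proof.* Let $N=H_n-\sum_{k\le r}A_k$. Delete the intervals $[t_k-d,t_k]$, $k\le r$, from $\{1,\dots,n\}$, and call the remaining set $\mathcal I$. Then $|\mathcal I|\ge n-(d+1)r$.

Suppose $k\le r$ and $A_k(t,s)\ne0$ with $t,s\in\mathcal I$. Then $t>t_k$ and $s<t_k-d$, so $t>s$. The principal submatrix of $N$ on $\mathcal I$ is therefore lower triangular with diagonal $h_0$. Its determinant $e^{\bar u|\mathcal I|}$ is at most $\prod_i\max\{1,\sigma_i(N)\}$. For $i>l$, (4) gives $\sigma_i(N)\le\sigma_{i-r}$. Using $\sigma_i\ge1$, we obtain

$$
(n-(d+1)r)\bar u\le\sum_{i\le l}\log^+\sigma_i(N)+\sum_{i>q}\log\sigma_i .
$$

By (9), this is

$$
\sum_{i\le l}\log^+\sigma_i(N)\ge\sum_{i\le q}\log\sigma_i-(d+1)r\bar u. \tag{10}
$$

Now set $\tau=(1+m_{r+l})\,n\Gamma/l\ge1$. Apply (5) to $N=\sum_{k>r}A_k$ with $f(x)=\log(1+x/\tau)$. This gives

$$
\sum_{i\le l}\log^+\sigma_i(N)\le l\log\tau+\sum_{k>r}f(m_k)\le\sum_{k=r+1}^{r+l}\log(\tau+m_k)+\sum_{k>r+l}\frac{m_k}\tau .
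$$

In the first sum on the right, $\tau+m_k\le(1+m_k)\,2n\Gamma/l$. In the second, $m_k\le(1+m_k)y_k\le(1+m_{r+l})y_k$, so that sum is at most $l$. Substitution into (10) proves the lemma. ∎

**Theorem 2.** *Let $0<D\le\operatorname{ess\,inf}S$. For every integer $d\ge0$ and every $0<\varepsilon<1$,*

$$
R_d(D)\ge(1-\varepsilon)\Lambda-R(D)\log_2\frac{4(d+1)}\varepsilon-\log\frac{90}\varepsilon .
$$

*Proof.* With $D=1$, take coders of growing length whose rates tend to $R_d(D)$. Put $\Gamma=R_d(D)+1$, which is finite by Theorem 1. By Cauchy–Schwarz, $(1+m_k)^2\le(1+v_k)(1+\|b_k\|^2)$. Thus $\frac1n\sum_ky_k$ exceeds the rate by at most $\frac12$, and is eventually at most $\Gamma$.

Let $\beta=2+\varepsilon$, $x_j=\beta^{-j}/(d+1)$ and $r_j=\lfloor x_jn\rfloor$. For fixed $j\ge1$ and large $n$, apply Lemma 4 with $r=r_j$ and $q=r_{j-1}-2r_j$. The resulting index ranges $(r_j,r_{j-1}]$ are disjoint. Moreover,

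$$
q/n\to\varepsilon x_j,\qquad l/n\to w_j/(d+1),\qquad\text{where } w_j=(\beta-1)\beta^{-j}.
$$

The limiting distribution of the $\sigma_i$ and Fatou's lemma give

$$
\liminf_n\frac1n\sum_{i\le q}\log\sigma_i\ge\int_0^{\varepsilon x_j}u^*=\int_0^\infty\min\{\varepsilon x_j,p(y)\}\,dy .
$$

Add finitely many of the inequalities from Lemma 4, let $n\to\infty$, and then include all $j$. Since $w\log(2e\Gamma/w)$ increases on $(0,1]$, we find

$$
\Gamma\ge\int_0^\infty\sum_{j\ge1}\min\{\varepsilon x_j,p(y)\}\,dy-\bar u\sum_{j\ge1}\beta^{-j}-\sum_{j\ge1}w_j\log\frac{2e\Gamma}{w_j}.
$$

Here $\sum_j\beta^{-j}\le1$. The $w_j$ form a geometric distribution with entropy at most $\log4$, so the last sum is at most $\log(8e\Gamma)$. Counting only the indices with $\varepsilon x_j\ge p$ gives

$$
\sum_{j\ge1}\min\{\varepsilon x_j,p\}\ge p\Big(\log_\beta\frac{\varepsilon}{(d+1)p}-1\Big).
$$

Since $p(y)=1$ for $y<0$ and $\int_0^\infty p(y)\,dy=\bar u$, it follows that

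$$
\Gamma+\log(8e\Gamma)\ge\frac\Lambda{\log_2\beta}-\bar u\log_2\frac{4(d+1)}\varepsilon .
$$

Finally, use $\log_2\beta\le1+3\varepsilon/4$ and $\log(8e\Gamma)\le\varepsilon\Gamma/4+\log(32/\varepsilon)$. Dividing by $1+\varepsilon/4$ and noting that $32e<90$ gives the claim. ∎

**Corollary 1.** *If $0<D\le\operatorname{ess\,inf}S$, then*

$$
\tfrac1{40}\big(R^\perp(D)+\Lambda\big)\le R_0(D)\le R_{\rm sq}(D)\le16\big(R^\perp(D)+\Lambda\big).
$$

*Proof.* By (2) and Jensen's inequality, $R^\perp(D)\ge\frac12\log2$. The upper bound now follows from Theorem 1. Theorem 2 with $\varepsilon=\frac12$ gives $R_0(D)\ge\Lambda/2-18R^\perp(D)$. Combine this with $R_0(D)\ge R^\perp(D)$. ∎

**Remark 2.** Let $D=1$. Let $S=e^{2/\delta}$ on a symmetric set containing a fraction $\delta$ of the frequencies, and let $S=1$ elsewhere. Then $R(D)=1$ and $\Lambda=\log_2(1/\delta)$. As $\delta\to0$, the rates in nats are as follows.

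| Coder with memoryless entropy coding | Rate |
|---|---|
| Causal, with feedback [2] | $R^\perp(D)\le1+\frac12\log2$, which is below two bits |
| Best without feedback, any fixed delay | between $(1-o(1))\log_2\frac1\delta$ and $2\log_2\frac1\delta+7$ |
| Half-whitening | at least $\frac1\delta-\log\frac1\delta$ |

Thus, without feedback, the 0.254 bit guarantee of [2] cannot be replaced by any universal additive or multiplicative constant. The coefficient 2 in Theorem 1 also cannot be lowered below 1.

The growth in this example is only doubly logarithmic in the dynamic range. The next section includes a bound that is informative at moderate ranges.

## V. Rate Loss at High Resolution

Theorem 2 involves the total rate and assumes a spectral floor. For square causal coders we can bound the loss itself, without a floor. Define

$$
L\triangleq\liminf_{D\to0}\big(R_{\rm sq}(D)-R^\perp(D)\big).
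$$

**Theorem 3.** *Assume $\langle\log S\rangle>-\infty$, and put $w=u-\bar u$.*

*(a) We have $L\ge\langle(e^w-1-w)\mathbf 1\{w<0\}\rangle$. This is positive unless $X$ is white.*

*(b) If $S$ is nonincreasing on $[0,\pi]$, then $c\Lambda-1\le L\le2\Lambda+5$, where $c>0$ is a universal constant.*

*Proof.* Scale so that $h_0=1$, and hence $w=u$. By Jensen's inequality, a square coder with distortion at most $D$ has rate at least $\frac1n\sum_k\log m_k-\frac12\log D$. On the other hand,

$$
R^\perp(D)\le\big\langle\tfrac12\log(1+S/D)\big\rangle=-\tfrac12\log D+o(1)\qquad(D\to0).
$$

Thus $L\ge L_0\triangleq\liminf_n\inf_T\frac1n\sum_k\log m_k$, where $T$ is square causal. Fix a sequence of transforms attaining $L_0$. Each term $A_k$ in (7) has one diagonal entry equal to $h_0$, so every weight is at least 1.

For (a), apply (5) to (7) with $f(x)=\min\{x,1\}+\log^+x$. Since $f(m_k)=1+\log m_k$, Fatou's lemma gives $L_0\ge\langle f(\sqrt S)\rangle-1$. This equals the stated bound because $\langle u\rangle=0$. It also shows that $L_0+1\ge\langle u^+\rangle=\frac12\langle|u|\rangle$, and hence

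$$
\Delta\triangleq\int\min\{p(y),1-p(y)\}\,dy\le2(L_0+1). \tag{11}
$$

For (b), the upper bound is Theorem 1. For the lower bound, fix $0<\rho<1$ and multiply entry $(t,s)$ of (7) by $\rho^{t-s}=\rho^{t-t_k}\rho^{t_k-s}$. Each $A_k$ keeps rank one, and by causality its norm does not increase. The left side becomes the triangular Toeplitz matrix of $H(\rho z)$, which we denote by $H_n^\rho$. With the weights in decreasing order, (6) gives

$$
l\,\sigma_{2l}(H_n^\rho)\le n\,m_l\qquad(2l\le n). \tag{12}
$$

The function $u_\rho(\omega)=\log|H(\rho e^{i\omega})|$ is the Poisson integral of $u$. It is continuous, even and nonincreasing on $[0,\pi]$. Therefore, for $0<z<1$ and $l=\lceil zn/2\rceil$, we have $\log\sigma_{2l}(H_n^\rho)\to u_\rho(\pi z)$. Use (12) with $\rho=1-z$ and integrate over $z$. Since $\log m_k\ge0$, Fatou's lemma gives

$$
L_0\ge\frac12\int_0^1u_{1-z}(\pi z)\,dz-1. \tag{13}
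$$

Let $\zeta=(1-z)e^{i\pi z}$. Let $\eta(z,p)$ be the integral over $|\omega|<\pi p$, with respect to $d\omega/2\pi$, of the Poisson kernel $(1-|\zeta|^2)/|e^{i\omega}-\zeta|^2$. Monotonicity of $u$ gives

$$
u_{1-z}(\pi z)=\int\big(\eta(z,p(y))-p(y)\big)\,dy .
$$

For $|\omega|\le\pi z$, we have $|e^{i\omega}-\zeta|\le(1+2\pi)z$, so the kernel is at least $1/(54z)$. Hence $\eta(z,p)\ge p/(54z)$ whenever $z\ge p$.

For $|\omega|\ge\pi/2$, the kernel is at most 8. Indeed, it is always at most $2/z$, and if $z<\frac14$ then $\operatorname{Re}\zeta>\frac12$. Hence $\eta(z,p)-p\ge-7(1-p)$ whenever $p\ge\frac12$.

Use the first estimate for $p<\frac12$. For $p\ge\frac12$, use the second together with $p\log(1/p)\le1-p$. In both cases,

$$
\int_0^1(\eta(z,p)-p)\,dz\ge\frac p{54}\log\frac1p-8\min\{p,1-p\}.
$$

The negative part of $\eta-p$ is at most $7\min\{p,1-p\}$, so the integrals over $y$ and $z$ may be exchanged. Then (13) gives $L_0\ge\Lambda/156-4\Delta-1$. By (11), $9(L_0+1)\ge\Lambda/156$. ∎

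**Remark 3.** For two equally wide bands whose levels differ by 60 dB, part (a) gives a loss of more than 1.7 bits per sample. Since $\Lambda$ is unchanged by rearranging the spectrum, part (b) has a further consequence. Up to constants, Theorem 1 is the best bound on the loss of square causal coders that holds for all $D$ and depends only on the distribution of $S$.

## VI. Optimality of Half-Whitening for Nearly Flat Spectra

For weakly colored sources, the additive constants above dominate. In this case the optimal square causal rate can be found exactly.

**Theorem 4.** *If $\operatorname{ess\,sup}S\le2\operatorname{ess\,inf}S$, then $R_{\rm sq}(D)=R_{\rm hw}(D)$ for every $D>0$.*

*Proof.* Scale so that $\langle\sqrt S\rangle=1$. Let $G$ be the causal convolution on $\ell^2(\mathbb Z)$ with transfer function $H^{1/2}$. It is bounded and has a bounded causal inverse. The $n\times n$ sections of $D^{-1/2}G^{-1}$ give distortion at most $D$ and rates tending to $R_{\rm hw}(D)$.

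For the converse, it suffices to show that $\sum_k\log m_k^2\ge0$ for every square causal $T$. Indeed, $v_k=m_k^2/\|b_k\|^2$ then has geometric mean at least $1/D$. Convexity of $\log(1+e^x)$ bounds the rate below by $\frac12\log(1+1/D)$.

Repeat $T$ and $B$ along the diagonal to obtain $n$-periodic operators on $\ell^2(\mathbb Z)$. All sums, traces and Frobenius norms below are taken over one period. The trace is cyclic on such operators. Rescale the rows of $T$ so that

$$
G^{-1}B=I+P,\qquad TG=I+Q,
$$

with $P$ and $Q$ strictly lower triangular. The two operators are mutually inverse, so $P+Q=-QP$.

The operator $C=G^TG=GG^T$ is the convolution with frequency response $\sqrt S$. It has unit diagonal, and $C\succeq\kappa I$, where $\kappa=\operatorname{ess\,inf}\sqrt S\le1$. By the hypothesis, subtracting a suitable multiple of $I$ from $C$ gives a symmetric Toeplitz operator $F$ with $\|F\|\le0.21\kappa$.

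Let $e_k$ be the $k$-th unit vector, and define

$$
z_k=\kappa\|Pe_k\|^2,\quad z'_k=\kappa\|Q^Te_k\|^2,\quad\gamma_k=2(FP)_{kk},\quad\gamma'_k=2(QF)_{kk}.
$$

Expanding $\|b_k\|^2=\|G(I+P)e_k\|^2$ and $v_k=\|G^T(I+Q)^Te_k\|^2$ gives

$$
\|b_k\|^2\ge1+\gamma_k+z_k,\qquad v_k\ge1+\gamma'_k+z'_k. \tag{14}
$$

The part of a row of $F$ on either side of the diagonal has norm at most $\|F\|/\sqrt2$. Hence $|\gamma_k|\le0.3\sqrt{z_k}$ and $|\gamma'_k|\le0.3\sqrt{z'_k}$.

Call $k$ *small* if $z_k\le1$ and $z'_k\le1$. Let $\nu$ be the number of other indices in a period. If $k$ is not small, one bound in (14) is at least $1.7$ and the other is at least $0.9775$. Thus $\log m_k^2\ge\frac12$. For $z\le1$ and $|\gamma|\le0.3\sqrt z$, we have

$$
\log(1+\gamma+z)\ge\log(1+\gamma)+\log\Big(1+\frac z{1.3}\Big)\ge\gamma-\frac{\gamma^2}{1.4}+z\log\frac{2.3}{1.3}\ge\gamma+\frac z2 .
$$

Writing $Z=\nu+\sum_{k\text{ small}}(z_k+z'_k)$, we conclude that

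$$
\sum_k\log m_k^2\ge\frac Z2+\sum_{k\text{ small}}(\gamma_k+\gamma'_k). \tag{15}
$$

Let $\Pi$ be the projection onto the small indices. The last sum in (15) equals $2\operatorname{tr}(F(P\Pi+\Pi Q))$, and

$$
P\Pi+\Pi Q=(I-\Pi)P\Pi+\Pi Q(I-\Pi)-\Pi QP\Pi .
$$

Let $\xi$ and $\xi'$ be the Frobenius norms of $P\Pi$ and $\Pi Q$. That of $I-\Pi$ is $\sqrt\nu$. By Cauchy–Schwarz, the last sum in (15) has absolute value at most

$$
2\|F\|\big(\sqrt\nu\,\xi+\sqrt\nu\,\xi'+\xi\xi'\big)\le0.42\,\kappa\,(\nu+\xi^2+\xi'^2)\le0.42\,Z .
$$

Therefore the right side of (15) is nonnegative. ∎

## VII. Conclusions

Error feedback cannot be removed from the causal, memoryless architecture of [2] at any bounded cost in rate. For $D\le\operatorname{ess\,inf}S$, the best feedback-free linear perfect-reconstruction coder of zero delay has rate of order $R^\perp(D)+\Lambda$. Hierarchical open-loop prediction attains this order. Among square causal transforms, half-whitening is optimal for spectra that vary by at most a factor of two, but it can be far from optimal for others. We have not determined the best coefficient of $\Lambda$ in Theorem 1, which lies between 1 and 2. The order of the high-resolution loss for general non-monotone spectra also remains open.
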